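# Polylogarithmic complexity of monotone iterations for semilinear elliptic obstacle problems with nonmonotone reaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite difference discretizations of semilinear elliptic obstacle problems whose reaction term is Lipschitz with constant $L$ but need not be monotone. An ordered pair of lower and upper solutions is given. Uniqueness, nondegeneracy and regularity of the obstacle are not assumed. The classical monotone iteration may then take about $1/\varepsilon$ steps to reach residual $\varepsilon$. For one obstacle, we construct a monotone algorithm that uses $C_L(\log(1/\varepsilon))^{O(\log(2+L))}$ function evaluations and affine subproblems, with constants independent of the mesh. For deterministic algorithms and mesh-independent bounds, the order $\log L$ of the exponent is optimal, even for the five-point Laplacian with zero obstacle. For two obstacles, we prove a mesh-independent polylogarithmic bound with a larger exponent.

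**MSC:** 65K15; 65N22; 65Y20; 90C33

**Keywords:** obstacle problem; upper and lower solutions; nonmonotone reaction; Tarski fixed point; complexity

## 1 Introduction

Let $\Omega\subset\mathbb R^d$ be bounded and open, and let $\beta$ be a bounded vector field. We are concerned with the problem
$$\min\{-\Delta U+\beta\cdot\nabla U+\mathcal F(U,\cdot),\;U-\varphi\}=0\ \text{ in }\Omega,\qquad U=0\ \text{ on }\partial\Omega,\tag{1.1}$$
and with its two-sided version. A linear term of order zero is counted as part of $\mathcal F$.

A finite difference scheme leads to the problem of finding $u\in\mathbb R^n$ with $\phi\le u\le\psi$ and
$$(Au+f(u))_i\le0\ \text{ if }u_i>\phi_i,\qquad (Au+f(u))_i\ge0\ \text{ if }u_i<\psi_i.\tag{1.2}$$
Here $f(u)=(f_i(u_i))$, the off-diagonal entries of $A$ are nonpositive, and $Ae\ge0$, where $e=(1,\dots,1)^T$. We call (1.2) a *complementarity problem* if every $\psi_i$ is either $+\infty$ or $\phi_i$. The second choice describes a Dirichlet node.

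A vector between $\phi$ and $\psi$ is a *lower solution* if it satisfies the first condition in (1.2), and an *upper solution* if it satisfies the second. We assume that a lower solution $\underline u$ and an upper solution $\bar u\ge\underline u$ are given. The only condition on $f$ is
$$|f_i(s)-f_i(t)|\le L|s-t|,\qquad s,t\in[\underline u_i,\bar u_i].\tag{1.3}$$

Unmarked norms are maximum norms, and $\rho=\|\bar u-\underline u\|$. Solutions may be degenerate or form continua, so we measure accuracy by the residual. An *$\varepsilon$-solution* is a vector in $[\underline u,\bar u]$ that solves (1.2) with $f+r$ in place of $f$, for a constant vector $r$ with $\|r\|\le\varepsilon$.

Zeng, Chen and Xu [1] obtained quadratically convergent upper and lower iterates for (1.2) when $f$ is smooth and nondecreasing. Their method extends accelerated monotone iterations for equations [4, 5]. Such estimates rely on uniformly invertible linearizations. The existence theory behind upper and lower solutions [2, 3] needs no condition of this kind, which is its main attraction. In that generality, however, the classical iteration can take about $1/\varepsilon$ steps (Section 6).

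For nonmonotone equations without obstacles, there are contraction-based methods [6] and global Lyapunov–Schmidt reductions [7]. Algorithms for Tarski fixed points [8, 9] apply directly to (1.2), but their bounds contain a power of $\log(1/\varepsilon)$ that grows with $n$. We know of no earlier polylogarithmic bound for (1.2)–(1.3) that is uniform in the mesh.

For fixed $\Omega$ and $\beta$, $\rho\le1$ and small $\varepsilon$, we prove the following.

* The complementarity problem can be solved with $C_L(\log(1/\varepsilon))^{O(\log(2+L))}$ evaluations of $f$ and affine subproblems (Theorem 4.1).
* For the two-sided problem, the same holds with exponent $O((1+L)^{d/2})$ (Theorem 5.1).
* For the five-point Laplacian, $\phi=0$ and $L\ge16^4$, every deterministic algorithm needs at least
$$c_L\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^{\lfloor\log_{16}L\rfloor-2}$$
evaluations of $f$ in the worst case, on a mesh depending on $\varepsilon$ (Theorem 6.1).

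The first bound comes from an order-preserving reduction to Tarski problems whose dimension does not depend on the mesh. The reduction adapts Nummelin's splitting of Markov kernels [12] to a moving contact set, and the reduced problems are solved by the algorithm of [9].

The lower bound borrows two ideas from lower bounds for Tarski problems: hiding a curve [10], and gaining a logarithm each time the dimension is multiplied by a constant [9, 11]. Those results do not apply directly, because in (1.2) the coupling is linear and known, and only scalar functions are hidden.

The paper is organized as follows. Section 2 constructs the splitting. Sections 3 and 4 present the algorithm and its mesh-independent complexity. Section 5 treats two obstacles, and Section 6 gives the hard examples.

## 2 Upper and lower solutions and a splitting of the iteration map

Fix $c>0$ and put $B=A+cI$. For an index set $E$ with complement $E^c$, let $P_E$ and $H_E$ be the matrices
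$$c(A_{E^cE^c}+cI)^{-1}\quad\text{and}\quad 2c(A_{E^cE^c}+2cI)^{-1},$$
extended by zero. Write $P=P_\emptyset$ and $H=H_\emptyset$. These matrices are nonnegative, with row sums at most one.

By the Neumann series, $(H_E)_{il}$ is a sum of nonnegative weights over the paths from $i$ to $l$ that avoid $E$. Hence $H-H_E$ is nonnegative, increasing in $E$ and subadditive in $E$. The resolvent identity gives $P_E=\sum_{k\ge1}2^{-k}H_E^k$, so
$$P\ge\tfrac12H,\qquad P_E\ge\tfrac14H_E^2,\qquad P-P_E\ge\tfrac12(H-H_E).\tag{2.1}$$

The following local condition is in force in Sections 2, 3 and 5. We verify it for difference schemes in Section 4.

**Assumption 2.1** There are $\kappa\in(0,1]$, disjoint index sets $Q_1,\dots,Q_K$ (the *cells*) covering $\{i:\phi_i<\psi_i\}$, and probability vectors $\nu_j$ supported in $Q_j$, such that
$$H_{il}\ge\kappa(\nu_j)_l\quad(i,l\in Q_j),\qquad L\le\omega c,\quad\text{where }\omega=\kappa^3/256.$$

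Let $G(u)=u-f(u)/c$. For $u\le u'$ in $[\underline u,\bar u]$ we have
$$0\le G(u')-G(u)\le(1+\omega)(u'-u).$$
Let $Tu$ be the solution $v$ of (1.2) with the affine map $v\mapsto Bv-cG(u)$ in place of $Av+f(v)$. It exists and is unique because $B$ is a nonsingular $M$-matrix [13]. The classical monotone iteration is $u\mapsto Tu$.

We work in exact arithmetic. A *step* is an evaluation of $f$, an affine obstacle problem with matrix $B$, or a linear solve with a principal submatrix of $A+2cI$ or of its transpose. Order-preserving maps are called *isotone*.

**Lemma 2.1** *The map $T$ is an isotone self-map of $[\underline u,\bar u]$. Let $u\le u'$ lie in this interval, and put $w=Tu'-Tu$ and $\xi=G(u')-G(u)$.*

*(a) If $E\supset\{Tu=\phi\}\cup\{Tu'=\psi\}$, then $w\ge P_E\xi$.*

*(b) For every $E$ we have $w\le P_E\xi+(\max_Ew)e$, where $\max_\emptyset w=0$.*

*(c) If $u\le Tu\le u+\delta e$, then $Tu$ is a lower solution and a $2c\delta$-solution.*

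*Proof* We use the maximum principle: if $(By)_i\le0$ whenever $y_i>0$, then $y\le0$. It follows by considering a largest component of $y$.

Where $w_i<0$, we have $(Tu)_i>\phi_i$ and $(Tu')_i<\psi_i$, so $(Bw)_i\ge c\xi_i\ge0$. Thus $w\ge0$. The same argument gives $\underline u\le T\underline u$ and $T\bar u\le\bar u$.

In (a), $(Bw)_i\ge c\xi_i$ outside $E$, so the maximum principle applies to $P_E\xi-w$. In (b), $(Bw)_i\le c\xi_i$ wherever $w_i>0$, so it applies to $w-P_E\xi-(\max_Ew)e$. For (c), let $v=Tu$. Then $Bv-cG(u)=Av+f(v)+r$, where $r=c(G(v)-G(u))$ lies between $0$ and $2c\delta e$. □

We need an elementary inequality. Let $X,Y\ge0$ be matrices and $\nu$ a probability vector supported in $Q$. If $X_{il}\ge\kappa\nu_l-Y_{il}$ on $Q\times Q$, then
$$(X^2)_{il}\ge\kappa^2\nu_l-\kappa\nu_l(Ye)_i-\kappa(Y^T\nu)_l,\qquad i,l\in Q.\tag{2.2}$$
To see this, replace $Y_{il}$ by $\min\{Y_{il},\kappa\nu_l\}$, multiply the resulting nonnegative lower bounds, sum over $Q$, and drop the term quadratic in $Y$.

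We measure the influence of a set $E$ on the cell $Q_j$ by
$$\alpha_j(E)=\nu_j^T(H-H_E)e.$$
This quantity is increasing and subadditive in $E$.

**Lemma 2.2** *Suppose that $\alpha_j(E)\le\kappa/8$, and put $Y=H-H_E$. Let $a_j$ be the indicator vector of $\{i\in Q_j:(Ye)_i\le\kappa/2\}$, and let*
$$b_j=\tfrac\kappa4\big(\tfrac\kappa2\nu_j-Y^T\nu_j\big)^+.$$
*Then $a_jb_j^T\le P_E$, $\;b_j^Te\le\frac12$ and $(\nu_j^Ta_j)(b_j^Te)\ge\kappa^2/32$.*

*Proof* Inequality (2.2) with $X=H_E$ gives $H_E^2\ge4a_jb_j^T$, and (2.1) yields the first claim. Markov's inequality gives $\nu_j^Ta_j\ge3/4$. Finally, $3\kappa^2/32\le b_j^Te\le\kappa^2/8$. □

The next lemma treats each cell in one of two ways. Either we subtract its rank-one term, or the set $E$ already damps it.

**Lemma 2.3** *Let $F=\sum_{j\in J}a_jb_j^T$, where each pair $(a_j,b_j)$ comes from Lemma 2.2 for some index set. Suppose that $\alpha_j(E)>\kappa/16$ for all $j\notin J$. Then there is a matrix $R\ge0$ with $\|R^k\|\le2(1-\omega)^k$ for all $k\ge0$ such that, for $u\le u'$ in $[\underline u,\bar u]$,*
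$$(T-FG)u'-(T-FG)u\le R(u'-u)+\max_E(Tu'-Tu)\,e.\tag{2.3}$$

*Proof* Define $R_0$ by rows. On $Q_j$ it equals $P-F$ if $j\in J$, and $P_E$ if $j\notin J$. Outside the cells it is zero; the corresponding components of $T$ are constant. Then $0\le R_0\le P$. Lemma 2.1(b), applied with $\emptyset$ and with $E$, gives (2.3) for $R=(1+\omega)R_0$.

By Lemma 2.2 and (2.1),
$$\nu_j^T(e-R_0e)\ge\nu_j^T(P-R_0)e\ge\kappa^2/32\quad\text{for every }j.$$
Hence, for $i\in Q_j$,
$$(R_0^2e)_i\le1-(P(e-R_0e))_i\le1-\kappa^3/64=1-4\omega.$$
Thus $\|R^2\|\le(1+\omega)^2(1-4\omega)\le(1-\omega)^2$. Together with $\|R\|\le1+\omega$, this proves the claim. □

## 3 A monotone algorithm for the complementarity problem

Let $\operatorname{Tar}(N,k)$ be the deterministic query complexity of finding a fixed point of an isotone self-map of $\{1,\dots,N\}^k$. The same bound serves for smaller boxes and lower dimensions, by composing with the projection onto the box.

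**Algorithm 3.1** Set $\delta=\varepsilon/(4c)$, $N=2+\lfloor\rho/\delta\rfloor$, $m=\lceil\omega^{-1}\ln(2N)\rceil$ and $x=\underline u$.

1. Put $E=\{Tx=\phi\}$ and $J=\{j:\alpha_j(E)\le\kappa/8\}$. For $j\in J$, compute $a_j,b_j$ by Lemma 2.2. Write $\sigma(u)=(b_j^TG(u))_{j\in J}$.
2. For $s$ in the grid $\Sigma=(\sigma(x)+\delta\mathbb Z^J)\cap[\sigma(x),\sigma(\bar u)]$, define
$$u^0=x,\qquad u^{k+1}=\Psi(u^k,s):=Tu^k+\sum_{j\in J}a_j\big(s_j-\sigma_j(u^k)\big).$$
Let $\Phi(s)$ be $\sigma(u^m)$ rounded down to $\Sigma$. Find a fixed point $s$ of $\Phi$, and let $z$ be the corresponding vector $u^m$.
3. If $\|Tz-z\|\le2\delta$, return $Tz$. Otherwise set $x=z$ and go to 1.

**Theorem 3.1** *Let (1.2) be a complementarity problem satisfying (1.3) and Assumption 2.1. Then Algorithm 3.1 is well defined, and the vectors $Tx$ form a nondecreasing sequence of lower solutions. The algorithm returns an $\varepsilon$-solution after at most $K+1$ passes and*
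$$O\big(Km\operatorname{Tar}(N,K)+K^2\big)$$
*steps, with an absolute implied constant.*

*Proof* Suppose that a pass starts with $x\le Tx$ and $x\in[\underline u,\bar u]$, as the first one does. Let $F=\sum_{j\in J}a_jb_j^T$. The cells are disjoint, so $F\le P_E$.

For $x\le u\le u'\le\bar u$ we have $\{Tu=\phi\}\subset E$. The set $\{Tu'=\psi\}$ consists of Dirichlet nodes and also lies in $E$. By Lemma 2.1(a), $T-FG$ is isotone on $[x,\bar u]$. Therefore $\Psi$ is isotone in both arguments. For $s\in\Sigma$,
$$\Psi(x,s)\ge Tx\ge x,\qquad\Psi(\bar u,s)\le T\bar u\le\bar u.$$
Thus $u^k$ stays in $[x,\bar u]$ and is nondecreasing in $k$ and in $s$. It follows that $\Phi$ is an isotone self-map of $\Sigma$, and so has a fixed point. Since $b_j^Te\le\frac12$, the grid has at most $N$ points in each direction.

At the fixed point, $0\le\sigma_j(z)-s_j\le\delta$. As $Tz=\Psi(z,\sigma(z))$, we obtain
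$$z\le u^{m+1}\le Tz\le u^{m+1}+\delta e.\tag{3.1}$$
In particular, the next pass starts under the same hypothesis.

Let $E'=\{Tz=\phi\}\subset E$ and $J'=\{j:\alpha_j(E')\le\kappa/8\}\supset J$. Suppose that $J'=J$. Then Lemma 2.3 applies with $E'$. We have $Tu^k=\phi$ on $E'$ for all $k\le m$, so
$$0\le u^{k+1}-u^k\le R(u^k-u^{k-1}),\qquad1\le k\le m.$$
Hence $\|u^{m+1}-z\|\le2(1-\omega)^m\rho\le\delta$, and the algorithm stops by (3.1).

Every pass that does not stop therefore enlarges $J$, so there are at most $K+1$ passes. Each uses $O(K)$ linear solves and at most $\operatorname{Tar}(N,K)+1$ evaluations of $\Phi$, at $O(m)$ steps each. The remaining claims follow from Lemma 2.1(c). □

**Remark 3.1** The inner iteration need not contract for every $s$, since the contact set may recede. Truncating it after a fixed number of steps keeps $\Phi$ exactly isotone. If it has not converged at the fixed point, a new cell enters $J$.

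## 4 Mesh-independent complexity of the algorithm

On $\Omega\cap h\mathbb Z^d$, with zero values outside $\Omega$, let $A=A^0+W$, where
$$(A^0v)_i=h^{-2}\sum_{l\sim i}(v_i-v_l),\qquad(Wv)_i=h^{-1}\sum_{l\sim i}\beta_{il}(v_i-v_l).\tag{4.1}$$
Here $l\sim i$ runs over the $2d$ grid neighbours, $|\beta_{il}|\le\bar\beta$ and $h\bar\beta\le1$. This covers central and upwind differences.

We embed the grid in a sufficiently large periodic box. At the added nodes we set $\phi_i=\psi_i=0$, $f_i=0$ and $\beta_{il}=0$. This does not change the problem. In this section, $A$ denotes the matrix on the box.

**Lemma 4.1** *For scheme (4.1), Assumption 2.1 holds with $\kappa=\kappa(d)$, $\;c=C(d)(1+L+\bar\beta^2)$ and $K\le(2+2\sqrt c\operatorname{diam}\Omega)^d$.*

*Proof* Put $\mu=4c$ and $k=\lceil1/(h\sqrt\mu)\rceil$. Tile the grid by cubes of $k^d$ nodes. Take as cells the cubes that meet $\Omega$, with uniform $\nu_j$. Their number satisfies the stated bound.

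Let $\pi_\tau$ be the law at time $\tau$ of the random walk on $\mathbb Z$ that starts at $0$ and jumps to each neighbour at rate one. It is symmetric and unimodal. The local limit theorem [14, Ch. 2] gives
$$\pi_\tau(0)\le C\tau^{-1/2},\qquad\pi_\tau(l)\ge C^{-1}(1+\tau)^{-1/2}\quad(|l|\le\sqrt\tau).$$

The matrix $X^0=\mu(A^0+\mu I)^{-1}$ is convolution with the periodization of
$$\int_0^\infty\mu\exp(-\mu t)\,\pi_{t/h^2}^{\otimes d}\,dt.$$
The range $1/\mu\le t\le2/\mu$ shows that $X^0_{il}\ge\kappa_0k^{-d}$ within a cell, where $\kappa_0=\kappa_0(d)\in(0,1]$.

Unimodality gives $\sum_l|\pi_\tau(l+1)-\pi_\tau(l)|=2\pi_\tau(0)$. Consequently $\|WX^0\|_p\le C(d)\bar\beta\sqrt\mu$ for $p=1,\infty$. Now
$$X:=\mu(A+\mu I)^{-1}=X^0(I+WX^0/\mu)^{-1}.$$
If the constant in the definition of $c$ is large enough, the entrywise absolute value $|X-X^0|$ has row and column sums at most $\kappa_0/4$. By (2.2), $(X^2)_{il}\ge\frac12\kappa_0^2k^{-d}$ within a cell.

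As in (2.1), $H\ge X^2/4$, so we may take $\kappa=\kappa_0^2/8$. Enlarging $C(d)$ ensures that $L\le\omega c$. □

Chen, Gao, Li, Rubinstein and Yannakakis [9] proved that $\operatorname{Tar}(N,k)\le O(5^k)(\log N)^{O(\log k)}$. We use only the following consequence, in which $C_0$ is absolute:
$$\operatorname{Tar}(N,k)\le C(k)(\log_2N)^{C_0\log(k+1)}.\tag{4.2}$$

**Theorem 4.1** *For the complementarity problem with scheme (4.1) and condition (1.3), Algorithm 3.1 finds an $\varepsilon$-solution in at most*
$$C_1\big(\log(4+\rho/\varepsilon)\big)^{C_2\log(2+L)}$$
*steps. Here $C_2$ depends only on $d$, $\operatorname{diam}\Omega$ and $\bar\beta$, and $C_1$ depends only on these and on $L$.*

*Proof* Insert Lemma 4.1 and (4.2) into Theorem 3.1. We have $m=O(\log N)$ and $\log(K+1)=O(\log(2+L))$. □

The internal work of the Tarski algorithm is not counted as steps. It involves only the $K$-dimensional grid. Using nested bisection [8] in place of (4.2) gives the exponent $K+1$.

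## 5 Extension to two obstacles

The upper contact set grows as the iterates increase, and this can invalidate the rank-one terms. We therefore use each of them only within a suitable radius.

**Theorem 5.1** *Let $\phi\le\psi$ be arbitrary. Under (1.3) and Assumption 2.1, an $\varepsilon$-solution of (1.2) can be found in at most*
$$C(\kappa,K)\big(\log(4+c\rho/\varepsilon)\big)^{2K+1}$$
*steps. For scheme (4.1), this bound is independent of the mesh and of the obstacles.*

*Proof* A *subproblem of order $k$* is a map
$$\Theta u=\min\{Tu-FG(u)+p,\;y\}\quad\text{on }[x,y]\subset[\underline u,\bar u]$$
with the following properties: $F$ is as in Lemma 2.3 with $|J|=K-k$; $p$ is a fixed vector; $T-FG$ is isotone on $[x,y]$; and $x\le\Theta x$. To solve it with tolerance $\delta$ means to find $z\in[x,y]$ with $z\le\Theta z\le z+\delta e$.

We show by induction that this takes $O(\Lambda^{2k+1})$ steps, where $\Lambda=\log(4+\rho/\delta)$ and constants depend on $\kappa$ and $K$. The theorem then follows from the case $\Theta=T$ and Lemma 2.1(c).

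Taking a minimum with $y$ does not enlarge nonnegative increments, so (2.3) also holds for $\Theta$. For $k=0$ it holds with $E=\emptyset$, and $O(\Lambda)$ iterations of $\Theta$ from $x$ suffice.

Now let $k\ge1$. Put $r_0=\omega\delta/5$ and
$$E^-(v)=\{Tv=\phi\},\qquad E^+_r(v)=\{\psi-Tv\le r\}.$$

*Local solves.* Let $v\in[x,y]$ satisfy $v\le\Theta v$. Suppose that for some $j\notin J$ and $r>0$,
$$\alpha_j(E^-(v))\le\kappa/16,\qquad\alpha_j(E^+_{2r}(v))\le\kappa/16.\tag{5.1}$$
Put $y'=\min\{y,v+re\}$. We claim that $O(\Lambda)$ subproblems of order $k-1$ produce $z\in[v,y']$ with
$$z\le\min\{\Theta z,y'\}\le z+\tfrac12r_0e.\tag{5.2}$$

Take $a_j,b_j$ from Lemma 2.2 for the set $E^-(v)\cup E^+_{2r}(v)$. Define $\sigma(u)=b_j^TG(u)$ and
$$\Psi(u,s)=\min\{Tu-FG(u)+p+a_j(s-\sigma(u)),\;y'\}.$$
On $[v,y']$ we have $Tv\le Tu\le Tv+2re$. Lemma 2.1(a) therefore shows that $\Psi$ is isotone there.

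We bisect in $s$, starting from $x_-=v$, $x_+=y'$ and $s_\pm=\sigma(x_\pm)$. After $t$ halvings, with a tolerance $\eta$ chosen below, we maintain $x_-\le x_+$ and
$$s_-\le\sigma(x_-),\quad\sigma(x_+)\le s_+,\quad x_-\le\Psi(x_-,s_-),\quad\Psi(x_+,s_+)\le x_++t\eta e.$$
For $s\in[s_-,s_+]$, the map $\min\{\Psi(\cdot,s),x_+\}$ is a subproblem of order $k-1$ on $[x_-,x_+]$. A solution $z$ with tolerance $\eta$ satisfies
$$z\le\Psi(z,s)\le z+(t+1)\eta e.$$
Take $s$ to be the midpoint. Replace $(x_-,s_-)$ by $(z,s)$ if $\sigma(z)\ge s$, and replace $(x_+,s_+)$ otherwise. This preserves the invariants.

Once $s_+-s_-\le\eta$, solve once more with $s=s_-$. Then $0\le\sigma(z)-s\le\eta$. Since $\Psi(z,\sigma(z))=\min\{\Theta z,y'\}$, we obtain (5.2) provided $(t+2)\eta\le r_0/2$. This can be arranged with $\log(4+\rho/\eta)=O(\Lambda)$, which proves the claim.

*Outer iteration.* Choose $m=O(\Lambda)$, $m\ge1$, with $2(1-\omega)^m\rho\le r_0/4$. The admissible radii are $r_0,2r_0,4r_0,\dots$, up to the first that is at least $\rho$. Start from $z_0=x$. In pass $t$, set $v_t=\Theta^mz_{t-1}$ and
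$$O_t=\{j\notin J:\alpha_j(E^-(v_t))\le\kappa/16\}.$$
Let $r_t$ be the largest admissible radius for which (5.1) holds at $v_t$ for some $j\notin J$, and let $z_t$ be the result of the local solve. If there is no such radius, set $r_t=r_0/2$ and $z_t=v_t$. Stop as soon as $v_t$ or $z_t$ meets the tolerance $\delta$.

The iterates are nondecreasing and satisfy $u\le\Theta u$. The sets $O_t$ can only grow, and $r_t$ cannot increase while $O_t$ is constant. The passes thus form $O(\Lambda)$ runs on which $(O_t,r_t)$ is constant. It remains to bound the length of a run by a constant.

Number consecutive passes of one run $1,\dots,\tau$, with $\tau\ge3$ and common radius $r$. We claim that
$$\|v_\tau-v_2\|\le9r/\omega.\tag{5.3}$$
This is clear for the largest radius. Otherwise, the maximality of $r$ shows that $E=E^-(v_\tau)\cup E^+_{4r}(v_1)$ satisfies the hypothesis of Lemma 2.3. On $[v_1,v_\tau]$, the components of $T$ in $E$ vary by at most $4r$. Since $\Theta^mv_1\le v_2\le v_\tau\le\Theta v_\tau$, we get
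$$0\le v_\tau-\Theta^iv_1\le R(v_\tau-\Theta^{i-1}v_1)+4re,\qquad1\le i\le m.$$
Iterating this inequality proves (5.3).

If $r=r_0/2$, then (5.3) gives $\|\Theta v_2-v_2\|\le\|v_3-v_2\|\le\delta$, so the method would already have stopped. Hence $r\ge r_0$. By (5.2), every pass that does not stop then has $\|z_t-v_t\|\ge r/2$.

Put $V(u)=\sum_j\nu_j^Tu$. Lemma 2.1(b), together with $P_{il}\ge\frac\kappa2(\nu_j)_l$ for $i\in Q_j$, gives
$$\|\Theta u'-\Theta u\|\le(1-\kappa/4)\|u'-u\|+\kappa V(u'-u),\qquad u\le u'.$$
Apply this to the pairs $\Theta^iz_{t-1}\le\Theta^iz_t$ for $0\le i<m$. They lie in $[v_{t-1},v_{t+1}]$. For $3\le t<\tau$ we obtain
$$r/2\le\|\Theta^mz_t-\Theta^mz_{t-1}\|\le r/4+4V(v_{t+1}-v_{t-1}).$$
Summing over $t$ and using (5.3) gives $\tau\le3+288K/\omega$.

There are thus $O(\Lambda)$ passes. Each uses $O(\Lambda)$ steps and $O(\Lambda)$ subproblems of order $k-1$. This completes the induction. □

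## 6 Hard examples

In this section, $A$ is the five-point Laplacian on the unit square, $\phi=0$ and $\psi=+\infty$.

**Problem 1** Let $AZ=\mu Z$ with $Z>0$ and $\|Z\|=1$, so that $1<\mu\le2\pi^2$. Put
$$f_i(t)=-\mu Z_i\operatorname{median}\{t/Z_i-\varepsilon,\;1,\;t/Z_i+\varepsilon\},\qquad\underline u=0,\quad\bar u=2Z.$$
For every shift $c$, the classical iterates from either end have the form $tZ$, and $t$ changes by at most $\varepsilon$ per step. The residual is $\mu\varepsilon>\varepsilon$ as long as $|t-1|\ge\varepsilon$. At least $1/\varepsilon-1$ steps are therefore needed.

The second example is hard for every deterministic method.

**Theorem 6.1** *Let $D\ge1$ be an integer and $L\ge16^{D+3}$. For every sufficiently small $\varepsilon$, there are a mesh size $h$ of order $1/\log(1/\varepsilon)$ and vectors $0\le\underline u\le\bar u\le e$ with the following property. Suppose that a deterministic algorithm accesses $f$ only by evaluating vectors $f(u)$. Suppose also that it finds an $\varepsilon$-solution whenever $f$ is $L$-Lipschitz and has $\underline u,\bar u$ as lower and upper solutions. Then, for some such $f$, it makes at least*
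$$c_D\Big(\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big)^{D+1}$$
*evaluations, where $c_D>0$. All other computation is free.*

We first work on the complete ternary tree with root $o$ and levels $0,\dots,D$. For an integer $M\ge2$, put
$$q=M^{D+1},\qquad w_0=4^{-M},\qquad w_{\ell+1}=\tfrac14(500q^2)^{-2M}w_\ell,\qquad t_\ell=3\ell+1.$$
Fix numbers $0<\eta_\ell\le w_D/(40q)$ for $0\le\ell<D$.

A *configuration* consists of real functions $p_o$ and $y_x$ ($x\ne o$) on $\mathbb R$. Each $y_x$ is bounded by $\frac14$ and is $\frac14$-Lipschitz. It determines a $\frac13$-Lipschitz function $p_x$ through
$$p_x(t-y_x(t))=y_x(t).\tag{6.1}$$
For every vertex $v$ on level $\ell$, we require $tp_v(t)\ge0$ for $|t|\ge t_\ell$. If $\ell<D$, we also require
$$\sum_{x\text{ child of }v}y_x=\eta_\ell\,p_v.\tag{6.2}$$

**Lemma 6.1** *Suppose that a deterministic procedure asks for fewer than $q$ values of the leaf functions $p_x$ and then outputs a number $t^*$. Then there is a configuration on which $|p_o(t^*)|=w_0/2$.*

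*Proof* We maintain a configuration and modify it in rounds. Each question starts a round, in which a query travels from the leaf towards the root and may stop on the way. The question is answered at the end of the round.

For $v$ on level $\ell$, call a point $t$ *frozen* if $|t|\ge t_\ell$, or if $t$ is within $w_\ell$ of a query that reached $v$ in an earlier round. We shall never change $p_v$ at frozen points, so all answers remain valid.

The root keeps an open interval $I$, initially $(-1,1)$. If $\tau$ is its midpoint, then
$$p_o(t)=\tfrac12\operatorname{median}\{-w_0,\;t-\tau,\;w_0\}.$$
When a query $z$ arrives, $I$ is replaced by a longest component of $I\setminus[z-w_0,z+w_0]$. After $k\le M$ queries, $|I|\ge2\cdot4^{-k}$. Hence $p_o=\pm w_0/2$ at frozen points, and these values do not change.

Initially $y_x=\eta_\ell p_v/3$ for each child $x$ of $v$. Each $x\ne o$ also keeps a finite set $X_x$, initially empty. Fix an inner vertex $v$ on level $\ell$, call its children $1,2,3$, and write $W=w_\ell$, $w=w_{\ell+1}$ and $d_i(t)=\operatorname{dist}(t,X_i)$. Set
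$$\theta(t)=\min\{W,\operatorname{median}(d_1(t),d_2(t),d_3(t))\}.$$
We maintain two properties:

* (i) $y_i$ is never changed where $d_i\le3w$ or $|t|\ge t_\ell+2$.
* (ii) Every point with $\theta\le4w$ is frozen for $v$.

Within a round, $d_i$ and $\theta$ refer to the sets at its start.

*Displacing a query.* Suppose that a query $z$ reaches child $i$, and solve $t-y_i(t)=z$. Let $j\ne i$ maximize $d_j(t)$, and put $r=\min\{W,d_i(t),d_j(t)\}$.

If $|t|>t_\ell+1$ or $r<6w$, set $t'=t$. Otherwise choose $t'$ with
$$|t'-t|\le\frac r{100q},\qquad\operatorname{dist}(t',X_1\cup X_2\cup X_3)\ge\frac r{100q^2}.$$
This is possible because the union has fewer than $q$ points. In this case, add to $y_i$, and subtract from $y_j$, the tent function on $[t'-r/4,t'+r/4]$ with value $t'-y_i(t')-z$ at $t'$. Its size and Lipschitz constant are at most $1/(20q)$, and it respects (i).

In both cases we now have $t'-y_i(t')=z$. At the end of the round, $t'$ is added to $X_i$. Let $\theta'$ denote the resulting function $\theta$.

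*Passing a query on.* If some point $s$ that is not frozen for $v$ has $\theta'(s)\le4w$, send one such $s$ as a query to $v$. By (ii), all such points are within $4w$ of $t'$. Since $8w\le W$, this query freezes them all, and (ii) is preserved.

*Restoring (6.2).* After the query has stopped, process all inner vertices from the root downwards. Suppose that $p_v$ has changed by $g$. Then $g$ is bounded by $1$, is $1$-Lipschitz, and vanishes at the previously frozen points. Choose a $1/w$-Lipschitz function $\chi$ with values in $[0,1]$, equal to $0$ where $d_1\le3w$ and to $1$ where $d_1\ge4w$. Add $\eta_\ell\chi g$ to $y_1$ and $\eta_\ell(1-\chi)g$ to $y_2$.

This respects (i): where $d_2\le3w$, either $\chi=1$ or, by (ii), $g=0$. The sizes and Lipschitz constants of these changes are at most $2\eta_\ell/w\le1/(20q)$. Thus the bounds $\frac14$ survive $q$ rounds.

After restoration, $|t'-y_i(t')-z|\le w$. The map $t\mapsto t-y_i(t)$ has slope at least $\frac34$. It therefore sends $[t'-3w,t'+3w]$ onto a set containing $[z-w,z+w]$, and $\{|t|\ge t_\ell+2\}$ onto a set containing $\{|t|\ge t_{\ell+1}\}$. By (i) and (6.1), $p_i$ never changes at its frozen points and keeps the required signs.

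*Counting queries.* Let $|s|<t_\ell$, and suppose that $\vartheta:=\theta'(s)<\theta(s)$. Then $|t'-s|\le\vartheta<W$, and some point of $X_k$ with $k\ne i$ is within $\vartheta$ of $s$. The choice of $t'$ gives $r\le\max\{6w,200q^2\vartheta\}$.

Moreover, $\theta(s)\le2r+\vartheta$. This is clear if $r=W$. If $r=d_i(t)$, then both $X_i$ and $X_k$ come within $2r+\vartheta$ of $s$. If $r=d_j(t)$, then both sets other than $X_i$ do.

Hence one query reduces $\max\{\theta(s),w\}$ by a factor of at most $500q^2$. Initially $\theta(s)=W$. So by the time $s$ is passed to $v$, at least $2M$ queries to its children have produced points $t'$ with $|t'-s|<W$. Points passed to $v$ are more than $W$ apart, so each $t'$ is counted at most twice.

Thus $v$ receives at most $1/M$ times as many queries as its children together, and the root receives fewer than $M$. In a final round, submit $t^*$ directly to the root and restore (6.2). Then $|p_o(t^*)|=w_0/2$. □

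**Problem 2** Let $k=\lceil\log_2(40q/w_D)\rceil$, which is of order $M\log M$ for fixed $D$. Put $R_\ell=2k\cdot4^{D-\ell}$ and $h=1/(4R_0)$.

Draw the tree in the grid with its root at the centre of the square. From each vertex on level $\ell-1$, draw three straight arms of $3R_\ell$ grid edges in distinct coordinate directions, none pointing back to its parent. At each leaf, attach a square room of $(2k+1)^2$ nodes. The room lies beyond the arm and has the leaf as the midpoint of one side.

By induction, everything descending from a vertex on level $\ell$ lies within $R_\ell$ grid steps of it in each coordinate. Since the arms have length $3R_\ell$, no unintended adjacencies occur. Call the resulting node set $\mathcal D$.

Let $\mu$ be the least eigenvalue of $A_{\mathcal D\mathcal D}$, and let $Z$ be its positive eigenvector, extended by zero. Comparison with one room gives
$$\mu\le2\pi^2/(2kh)^2\le316\cdot16^D.$$
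Write $a=t_D$ and normalize $\|Z\|=h^2/(12a)$.

The vector $Z$ is invariant under the automorphisms of the graph $\mathcal D$. Hence all arms ending on level $\ell$ have the same conductance
$$\gamma_\ell=\Big(\sum_{\{i,l\}\text{ edge of the arm}}\frac1{Z_iZ_l}\Big)^{-1}.$$
Put $\gamma_0=2^{-k}\gamma_1$ and $\eta_\ell=\gamma_\ell/\gamma_{\ell+1}$. Given a configuration, define
$$f_i(t)=\begin{cases}1,&i\notin\mathcal D,\\-\mu t+\dfrac{\gamma_D}{h^2Z_i}\,p_i(t/Z_i-2a),&i\text{ a leaf},\\-\mu t,&\text{otherwise.}\end{cases}$$
Finally, let $\underline u=aZ$ and $\bar u=3aZ$.

*Proof of Theorem 6.1* Take $M$ so large that $h^2\mu\le\frac12$ and $2^{-k}\le h^2$. On $\mathcal D$ we have
$$(4-h^2\mu)Z_i=\sum_{l\sim i}Z_l.$$
So neighbouring values of $Z$ in $\mathcal D$ differ by a factor of at most $4$.

Follow a path from the root to a leaf. The first ratio of consecutive values of $Z$ is at least $3.5/3$. At a node of degree two, an incoming ratio of at least $1$ gives an outgoing ratio of at least $2.5$. At a junction, the outgoing ratio is then at least $(3.5-0.4)/3>1$. Writing $Z^{(\ell)}$ for the value on level $\ell$, we conclude that
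$$Z^{(\ell)}\ge2^{6k-1}Z^{(\ell-1)},\qquad\tfrac12(Z^{(\ell-1)})^2\le\gamma_\ell\le4(Z^{(\ell-1)})^2.$$

These estimates have three consequences. First, $\eta_\ell\le2^{-k}\le w_D/(40q)$, as Lemma 6.1 requires. Second, $\gamma_D\le h^2(Z^{(D)})^2$, so $f$ has Lipschitz constant at most $\mu+1\le L$. Third, every node of $\mathcal D$ is within $1/h$ edges of the root, so $Z^{(0)}\ge4^{-1/h}\|Z\|$ and
$$\gamma_0w_0\ge\exp(-C_Dk).\tag{6.3}$$

For $u\in[\underline u,\bar u]$, write $u_i=Z_i(2a+U_i)$ on $\mathcal D$. Outside $\mathcal D$ we have $u_i=0$, and $(Au+f(u))_i\ge0$ by the normalization of $Z$. On $\mathcal D$,
$$h^2Z_i(Au+f(u))_i=\sum_{l\sim i,\ l\in\mathcal D}Z_iZ_l(U_i-U_l)+\mathbf 1_{\{i\text{ a leaf}\}}\gamma_Dp_i(U_i).\tag{6.4}$$
The sign condition on $p_i$ shows that $\underline u$ and $\bar u$ are lower and upper solutions for every configuration.

Let $u$ be an $\varepsilon$-solution. It is positive on $\mathcal D$, so the absolute values of (6.4) sum to at most $\varepsilon$. For a vertex $x$ on level $\ell$ with parent $v$, let $I_x=Z_vZ_l(U_v-U_l)$ be the current on the first edge $\{v,l\}$ of the arm from $v$ to $x$. Let $e_\ell$ be the maximum of $|I_x-\gamma_\ell y_x(U_v)|$ over that level, and put $e_{D+1}=0$.

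The currents along the arm differ from $I_x$ by at most $\varepsilon$, so
$$|I_x-\gamma_\ell(U_v-U_x)|\le\varepsilon.$$
Sum (6.4) over the interior of the arm and $x$, including the room if $x$ is a leaf. With (6.2), this gives
$$|I_x-\gamma_\ell p_x(U_x)|\le\varepsilon+3e_{\ell+1}.$$
By (6.1), $p_x(U_x)=y_x(U_x+p_x(U_x))$. Since $y_x$ is $\frac14$-Lipschitz, the last two estimates imply
$$e_\ell\le\varepsilon+3e_{\ell+1}+\tfrac14(2\varepsilon+3e_{\ell+1})\le2\varepsilon+4e_{\ell+1}.$$
Hence $e_1\le4^D\varepsilon$. Equation (6.4) at the root, together with (6.2), now yields
$$\gamma_0|p_o(U_o)|\le4^{D+1}\varepsilon.\tag{6.5}$$

One evaluation of $f$ amounts to $3^D$ leaf questions. Suppose that an algorithm always uses fewer than $M^{D+1}/3^D$ evaluations. Lemma 6.1, with $t^*$ the value $U_o$ of its output, gives an instance with $|p_o(U_o)|=w_0/2$. By (6.3) and (6.5), this forces
$$\varepsilon\ge\exp(-C_D'M\log M).$$
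Choose the largest $M$ for which this inequality fails. Then $M$ is of order $\log(1/\varepsilon)/\log\log(1/\varepsilon)$, and the theorem follows. □

The proof freezes a neighbourhood of every query. The bound therefore also holds if each evaluation returns the derivatives of $f$ that exist at that point, so it covers Newton-type methods.

## 7 Conclusions

For the difference schemes (4.1), an ordered pair of lower and upper solutions and a Lipschitz bound suffice to reach residual $\varepsilon$ in polylogarithmically many steps, uniformly in the mesh and the obstacles. For the five-point complementarity problem, the best mesh-independent exponent for deterministic algorithms has order $\log L$ as $L\to\infty$. With two obstacles in the plane, our upper bound on the exponent is only $O(L)$, and we do not know whether $O(\log L)$ is attainable. The constants are large, and we make no claim about practical running times.
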